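# On the Rate of Uniform Convergence of the Gibbs Sampler on a Convex Region

Claude

*Autonomous unpublished manuscript*

### SUMMARY

The deterministic scan Gibbs sampler is studied for densities on a bounded convex region that lie within a constant factor of a power of a concave function. Uniform convergence, in total variation or in supremum norm, is shown to hold if and only if the number $N$ of co-ordinate moves needed to cross the region is finite. The kernel need not be bounded or continuous. The number of iterations required from the worst starting point is determined by an explicit geometric quantity, up to a logarithm and a polynomial in the dimension and the constants of the assumption. Up to such a polynomial it lies between $N$ and $N^2$, and both orders occur.

*Keywords:* CONVEX REGION; GIBBS SAMPLER; MARKOV CHAIN; MIXING TIME; UNIFORM ERGODICITY

## 1. INTRODUCTION

This paper asks how long the Gibbs sampler must run to forget an arbitrary starting value. Roberts and Polson (1994, theorem 1 and corollary 2) proved uniform geometric convergence in $L^1$ and $L^\infty$ on a bounded region $R$. They assumed a bounded, equicontinuous kernel, some iterate of which has full support, and their compactness argument gives no rate. They also raised the problems of unbounded kernels and of usable rates. The first problem is already present for the density proportional to $1-|x|^2$ on the unit disc.

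For uniform distributions, Roberts and Rosenthal (1998) proved uniform ergodicity when $R$ has a $C^2$ boundary, whereas irregular boundaries allow arbitrarily slow convergence (Bélisle, 1998). Diaconis *et al.* (2012) obtained sharp rates for a related local Metropolis algorithm on a fixed polytope, under a condition that lets the chain leave every face. On general convex bodies, polynomial bounds for the random scan sampler from a warm start are due to Narayanan and Srivastava (2022) and Laddha and Vempala (2023). Narayanan *et al.* (2025) allowed cold starts, and Kook and Vempala (2026) greatly improved the spectral gap. These general bounds diverge as the start approaches the boundary, so they do not give uniform convergence. Quantitative bounds over all starts are known for special regions such as the simplex (Chen *et al.*, 2026).

We take $R$ to be bounded and convex, and the density to be comparable with a power of a concave function (condition (2.1)). Within this class, the support condition of Roberts and Polson is by itself necessary and sufficient for uniform convergence, and their conditions on the kernel can be dropped (corollary 1). The main result, theorem 1, identifies the time taken. If $\tau_1$ and $\tau_\infty$ are the worst case convergence times in $L^1$ and in relative supremum norm, then, up to factors polynomial in the dimension and the constants in condition (2.1),

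$$N\ \lesssim\ G\ \lesssim\ \tau_1\ \le\ \tau_\infty\ \lesssim\ G\log(e+NM/G)\ \lesssim\ NM\ \le\ N^2 .$$

Here $N$ is the diameter of $R$ measured in co-ordinate moves, $M$ is an aspect ratio, and $G$ compares the distance of a point from the centre with its closeness to the boundary. All three are defined in Section 2. Section 3 contains the lower bound and Section 4 the upper bound.

The upper bound rests on two steps: convexity makes the chain follow any path of co-ordinate moves out of a corner (lemma 7), and a random partition into convex cells shows that concentrated distributions spread quickly (lemmas 5 and 6). Random partitions of this kind come from computer science (Linial and Saks, 1993; Bartal, 1996). Lemma 6 is a super-Poincaré inequality in the sense of Wang (2000), used as in the spectral profile method of Goel *et al.* (2006). The outcome is in the spirit of the diameter bounds of Diaconis and Saloff-Coste (1994) for groups, and of the principle that concentration controls isoperimetry under convexity (Milman, 2010).

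The algorithm is the usual one. For a density $\pi$ on $R\subset\mathbf R^p$, an *update* of co-ordinate $i$ redraws it from its full conditional, and $P_i$ denotes the corresponding conditional expectation. An *iteration* updates co-ordinates $1,\dots,p$ in turn. Its transition density is

$$K(x,y)=\prod_{i=1}^p\pi(y_i\mid y_j,\ j<i;\ x_j,\ j>i),\tag{1.1}$$

read as 0 if an intermediate point is outside $R$. We write $K^{(n)}$ for its iterates.

## 2. GEOMETRY OF THE SUPPORT

Throughout, $p\ge2$, $R$ is bounded, open and convex, and $\pi$ is a Borel probability density which vanishes off $R$ and satisfies

$$h^\beta\le\pi\le\kappa h^\beta\quad\text{on }R\tag{2.1}$$

for a positive concave function $h$ and constants $\beta,\kappa\ge1$. This includes every density on $R$ that is bounded away from 0 and $\infty$. Put $q=p+\beta+\kappa$. We write $a\lesssim b$ if $a\le q^cb$, where $c$ is an absolute constant which may change from line to line.

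Define $\tau_1$ and $\tau_\infty$ as the least $n\ge1$ for which, respectively,

$$\sup_{x\in R}\int|K^{(n)}(x,y)-\pi(y)|\,dy\le\frac12,\qquad \sup_{x,y\in R}\left|\frac{K^{(n)}(x,y)}{\pi(y)}-1\right|\le\frac12 ,$$

with the value $\infty$ if there is no such $n$. Then $\tau_1\le\tau_\infty$, and uniform convergence in $L^1$ is equivalent to $\tau_1<\infty$.

A *move* joins two points of $R$ that differ in at most one co-ordinate. Let $D(x,y)$ be the least number of moves from $x$ to $y$. This is a Borel function, since the sets $\{D\le k\}$ are $\sigma$-compact.

For $0\le\lambda\le1$ write $x\succeq_\lambda y$ if $x=\lambda y+(1-\lambda)w$ for some $w\in R$. By convexity,

$$x\succeq_\lambda y\ \text{ and }\ y\succeq_\mu z\quad\Longrightarrow\quad x\succeq_{\lambda\mu}z.\tag{2.2}$$

Let $o$ be the centroid of $R$. The *depth* of $x$ is $d(x)=\sup\{\lambda:x\succeq_\lambda o\}$. Thus $1-d$ is the gauge of $R$ about $o$, and $d$ is concave with values in $(0,1]$. Put $L(x)=1-\log d(x)$.

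For a non-empty open convex $B\subseteq R$, let $w_i(B)$ be the length of its projection on the $i$th axis and $\ell_i(B)$ the supremum of the lengths of its chords in that direction. Put $M(B)=\max_i w_i(B)/\ell_i(B)\ge1$. The quantities of Section 1 are

$$M=M(R),\qquad N=\sup_{x,y\in R}D(x,y),\qquad G=\sup_{x\in R}\left\{D(x,o)+\frac{D(x,o)^2}{L(x)}\right\}.$$

These quantities, the times $\tau_1,\tau_\infty$ and the constants $\beta,\kappa$ are unaffected by shifting or rescaling individual co-ordinates.

We shall use Minkowski's classical fact that the centroid $o_B$ of $B$ satisfies $o_B-B\subseteq p(B-o_B)$ (see Schneider (2014)). Equivalently,

$$o_B\in\frac1{p+1}\,y+\frac p{p+1}\,B\qquad\text{for all }y\in B.\tag{2.3}$$

Call $B$ *normalized* if $o_B=0$ and every $\ell_i(B)=1$. In that case $B-B$ contains the open unit ball of $\ell^1$, and $B-B\subseteq(p+1)B$. Hence, with $Q=[-1,1]^p$ and $r=1/(2p^2)$,

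$$rQ\subset B\subset M(B)Q.$$

It follows that the depth function $d$ of a normalized $B$ is $r^{-1}$-Lipschitz for the maximum norm $|\cdot|_\infty$, and that

$$x+r\,d(x)Q\subset B\qquad(x\in B).\tag{2.4}$$

*Lemma 1.*

(a) Let $B\subseteq R$ be open and convex, $y\in B$, $0<t\le1$ and $B_t=(1-t)y+tB$. Then $\pi(B_t)\ge t^q\pi(B)/q$ and $\pi(B\setminus B_t)\le q^2(1-t)\pi(B)$.

(b) For each $x\in R$ and integer $m\ge1$ there is an open set $U(x,m)\subseteq R$ on which $D(x,\cdot)\le2p^3m$, and for which
$$-\log\pi\{U(x,m)\}\lesssim L(x)+\log^+(M/m).$$

(c) $D(x,o)\lesssim M\,L(x)$ for all $x\in R$.

(d) $M\le N\le2G$ and $M^2\lesssim G\lesssim NM$.

*Proof.*

(a) Concavity gives $h\{(1-t)y+tz\}\ge t\,h(z)$, so $\int_{B_t}h^\beta\ge t^{p+\beta}\int_Bh^\beta$. Both claims now follow from condition (2.1).

(b) Normalize $R$. On a segment $[x,y]$ the depth is at least $\delta=\min\{d(x),d(y)\}$. By inclusion (2.4), a piece of the segment of length at most $r\delta$ in the maximum norm can be crossed in $p$ moves. Therefore

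$$D(x,y)\le p\,\lceil|x-y|_\infty/(r\delta)\rceil.\tag{2.5}$$

Take $U(x,m)=(1-t)x+tR$ with $t=\frac12d(x)\min(1,m/M)$. Its points $y$ satisfy $d(y)\ge d(x)/2$ and $|x-y|_\infty\le m\,d(x)/2$. Apply inequality (2.5) and part (a).

(c) The point $(1-t)x$ has depth at least $\max\{t,d(x)\}$. Let $t$ run through $0,d(x),2d(x),4d(x),\dots$, with the last value truncated to 1. There are $\lesssim L(x)$ stages, each needing at most $p\lceil M/r\rceil$ moves by inequality (2.5).

(d) In the normalized region a move changes a co-ordinate by at most 1, so $M\le N$. The triangle inequality gives $N\le2G$, and part (c) gives $G\lesssim NM$. Finally, some $y\in R$ has $|y|_\infty\ge M/3$. Then $x=y/2$ has $L(x)\le2$ and $D(x,o)\ge M/6$, so $G\ge M^2/72$. $\square$

## 3. LOWER BOUND

From now on $Z_0,Z_1,\dots$ is the chain observed after every update, and $i(j)$ is the co-ordinate redrawn at update $j$. The next lemma uses the forward–backward martingale decomposition of Lyons and Zheng (1988).

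*Lemma 2.* Suppose that $\tau_1<\infty$, and let $F$ be a Borel function on $R$ that changes by at most 1 in any move. Let $U,V\subseteq R$ be Borel sets with $\pi(U)>0$ and $\pi(V)\ge\frac12$. If $|F(x)-F(y)|\ge s\ge0$ for all $x\in U$ and $y\in V$, then

$$s^2\le8p\tau_1\log\{16/\pi(U)\}.$$

*Proof.* Let $Z_0\sim\pi$ and $n=p\tau_1$. Since $P_{i(j)}F$ takes the same value at $Z_{j-1}$ and $Z_j$,

$$F(Z_n)-F(Z_0)=\sum_{j=1}^n\{F(Z_j)-P_{i(j)}F(Z_{j-1})\}-\sum_{j=1}^n\{F(Z_{j-1})-P_{i(j)}F(Z_j)\}.$$

The first sum consists of martingale differences bounded by 1. Each update is reversible, so the same is true of the second sum read backwards. Azuma's inequality, applied to each sum, gives

$$\mathbf P\{|F(Z_n)-F(Z_0)|\ge s\}\le4\exp\{-s^2/(8n)\}.$$

By the definition of $\tau_1$, the left-hand side is at least $\mathbf P(Z_0\in U,\ Z_n\in V)\ge\pi(U)/4$. $\square$

*Lemma 3.* $N\le2p\tau_1$ and $G\lesssim\tau_1$.

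*Proof.* Assume that $\tau_1<\infty$ and normalize $R$. The laws after $\tau_1$ iterations from any two points are not mutually singular. Hence some point is within $p\tau_1$ moves of both, and $N\le2p\tau_1$.

Next choose $i$ with $w_i(R)=M$, a $\pi$-median $\mu$ of $F(x)=x_i$, and $y\in R$ with $|y_i-\mu|\ge M/3$. Let $U=\frac56y+\frac16R$, and let $V$ be whichever of $\{F\le\mu\}$ and $\{F\ge\mu\}$ does not contain $y$. Lemma 2 with $s=M/6$, together with lemma 1(a), gives $M^2\lesssim\tau_1$.

Finally fix $x$, and take $F=D(\cdot,o)$, $U=U(x,\lceil M\rceil)$ and $V=\{1-1/(2q^2)\}R$. By lemma 1, $\pi(V)\ge\frac12$, $F\lesssim M$ on $V$, and $|F-F(x)|\lesssim M$ on $U$. Lemma 2 therefore applies with $s=\{D(x,o)-q^cM\}^+$, and yields

$$D(x,o)^2\lesssim M^2+\tau_1L(x)\lesssim\tau_1L(x).\qquad\square$$

## 4. UPPER BOUND

In this section $\|\cdot\|_1$ and $\|\cdot\|_2$ are the norms of $L^1(\pi)$ and $L^2(\pi)$, and $f_B$ is the $\pi$-average of $f$ over $B$. Given $f\in L^2(\pi)$, put

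$$u=\sum_{i=1}^p|f-P_if|,\qquad\mathcal E(f)=\|u\|_2^2.$$

We first need a Poincaré inequality on convex subsets. For uniform $\pi$, such an inequality follows from Kook and Vempala (2026), with better dependence on $p$. We give a proof under condition (2.1). The radial treatment of the boundary layer follows their paper and Narayanan *et al.* (2025).

We use the weighted Payne–Weinberger inequality (Ferone *et al.*, 2012) in the following form. If $\omega$ is positive and log-concave on a bounded open convex set $\Omega$, and $F$ is Lipschitz, then

$$\min_a\int_\Omega(F-a)^2\omega\le\operatorname{diam}(\Omega)^2\int_\Omega|\nabla F|^2\omega.\tag{4.1}$$

*Lemma 4.* For every non-empty open convex $B\subseteq R$ and $f\in L^2(\pi)$,

$$\int_B(f-f_B)^2\,d\pi\lesssim M(B)^2\int_Bu^2\,d\pi.$$

*Proof.* By approximation we may take $f$ to be bounded and Borel. Since $P_if$ is constant on chords in direction $i$,

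$$|f(x)-f(y)|\le u(x)+u(y)\quad\text{for every move }x\to y.\tag{4.2}$$

Normalize $B$, and let $d$ denote its depth function. At the cost of a factor $\kappa$ we may replace $\pi$ by $\nu(dx)=h(x)^\beta dx$ in both integrals, keeping $u$ unchanged. Write $\|\cdot\|$ for the norm of $L^2(B,\nu)$. By inclusion (2.4) and concavity,

$$h(x+v)\ge\{1-1/(4q)\}\,h(x)\quad\text{if }|v|_\infty\le r\,d(x)/(4q).\tag{4.3}$$

*The boundary layer.* Put $\eta=r/\{4qM(B)\}$ and

$$\Phi_i(x)=x-\eta\,d(x)\,(x_1,\dots,x_i,0,\dots,0),\qquad0\le i\le p.$$

These maps take $B$ into $B$, and inequality (4.3) applies to their displacements. Each displacement is Lipschitz in the maximum norm with constant at most $2\eta M(B)/r=1/(2q)$. Thus $\Phi_i$ is injective, with Jacobian at least $\{1-1/(2q)\}^p$. As $\{1-1/(2q)\}^{p+\beta}\ge\frac12$, a change of variables gives $\|u\circ\Phi_i\|^2\le2\|u\|^2$. Put $T=\Phi_p$. Applying inequality (4.2) along $\Phi_0(x),\dots,\Phi_p(x)$ shows that

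$$\|f-f\circ T\|\lesssim\|u\|.$$

The map $Tx=(1-\eta d)x$ has Jacobian $(1-\eta d)^{p-1}(1+\eta-2\eta d)$ almost everywhere, because $x\cdot\nabla d=d-1$. Also $h(Tx)\ge(1-\eta d)h(x)$. Where $d\le1/(8q)$,

$$(1-\eta d)^{p-1+\beta}(1+\eta-2\eta d)\ge(1-\eta/8)(1+7\eta/8)\ge1+\eta/2,$$

so on this set $T$ expands $\nu$-measure by a factor of at least $1+\eta/2$.

Let $n=\lceil4/\eta\rceil$, $\delta=e^{-5}/(8q)$ and $E=\{d\le\delta\}$. Since $d(Tx)\le(1+\eta)d(x)$, the sets $T^jE$ with $j\le n$ all lie in $\{d\le1/(8q)\}$. Hence $\|(g\circ T^j)1_E\|^2\le(1+\eta/2)^{-j}\|g\|^2$ for any $g$ and $j\le n$. Moreover $(1+\eta/2)^n\ge4$. For any constant $a$, the identity

$$f-a=(f-a)\circ T^n+\sum_{j=0}^{n-1}(f-f\circ T)\circ T^j$$

now gives

$$\|(f-a)1_E\|\le\tfrac12\|f-a\|+q^cM(B)\|u\|.\tag{4.4}$$

*The interior.* The set $\Omega=B\setminus E$ is open and convex. Put $\rho=r\delta/(4q)$, and for $x\in\Omega$ let $F(x)$ be the Lebesgue average of $f$ over $x+\rho Q$. This function is Lipschitz. By inequality (4.3), $\|u(\cdot+v)1_\Omega\|^2\le2\|u\|^2$ for each $v\in\rho Q$. Passing from $x$ to $x+v$ one co-ordinate at a time, and averaging over $v$, gives $\|(f-F)1_\Omega\|\lesssim\|u\|$.

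Almost everywhere, $2\rho\,\partial_iF(x)$ is the average of $f(x+v+\rho e_i)-f(x+v-\rho e_i)$ over those $v\in\rho Q$ with $v_i=0$, where $e_i$ is the $i$th unit vector. Since $1/\rho\lesssim1$, inequality (4.2) also gives $\|\partial_iF\,1_\Omega\|\lesssim\|u\|$. By inequality (4.1) there is a constant $a$ with $\|(f-a)1_\Omega\|\lesssim M(B)\|u\|$. Adding inequality (4.4) and absorbing the term $\frac12\|f-a\|$ completes the proof. $\square$

Lemma 4 is strongest on sets of small aspect ratio. We now divide $R$ into such sets in a way that rarely interrupts a given move.

*Lemma 5.* For each $k\ge1$ there is a random countable family of disjoint open convex cells $B\subseteq R$, all with $M(B)\le k$, such that each $x\in R$ almost surely lies in a cell $B(x)$, and

$$\mathbf P\{B(x)\ne B(y)\}\le9D(x,y)/k\qquad(x,y\in R).$$

*Proof.* Begin with the single piece $R$. A piece $B$ with $M(B)\le k$ becomes a cell. Otherwise take the least $i$ with $w_i(B)>k\,\ell_i(B)$, and cut $B$ by a hyperplane perpendicular to the $i$th axis, placed uniformly at random in the middle third of the projection. Discard the hyperplane and treat the two open pieces in the same way. A cut in direction $i$ multiplies $w_i$ by at most $\frac23$, and no width ever increases.

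Fix $x$, and choose $\rho>0$ with $x+\rho Q\subset R$. Almost surely $x$ lies on no cut. Each piece is the intersection of $R$ with the product of its own projections. So if $x\in B$ and $w_i(B)\le\rho$, the chord of $B$ through $x$ in direction $i$ has length $w_i(B)$, and $B$ is not cut in that direction. The piece containing $x$ is therefore cut only finitely often.

Suppose that $x$ and $y$ differ only in co-ordinate $i$, by $s>0$. Only a cut in direction $i$ can separate them. A piece that contains both and receives such a cut has $w_i(B)>ks$, and the conditional probability of separation is at most $3s/w_i(B)$. Along any realization these bounds sum to at most $(3/k)\sum_{j\ge0}(2/3)^j=9/k$. This proves the claim for one move. For general $x$ and $y$, sum along a shortest path. $\square$

For $N<\infty$ and integers $m\ge1$, put

$$\psi(m)=1+\min(N/m,\ G/m^2).$$

*Lemma 6.* Suppose that $N<\infty$. There is $\Lambda_0=q^c$ such that, for all integers $m\ge1$ and all $f\in L^2(\pi)$,

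$$\|f\|_2^2\le\Lambda_0m^2\,\mathcal E(f)+e^{\Lambda_0\psi(m)}\|f\|_1^2.$$

*Proof.* Take the cells of lemma 5 with $k=72p^3m$, and let $\varepsilon=1/(16q^3)$. Define the *rim* of a cell $B$ by

$$B^*=B\setminus\big[(p+1)\varepsilon\,o_B+\{1-(p+1)\varepsilon\}B\big].$$

Lemma 1(a) gives $\pi(B^*)\le\pi(B)/16$. By relations (2.2) and (2.3),

$$x\succeq_\varepsilon y\qquad\text{for all }x\in B\setminus B^*,\ y\in B.\tag{4.5}$$

Call $x$ *slow* if $x\succeq_\varepsilon y$ for every $y$ with $D(x,y)\le m$. We show that a point which is not slow is likely to lie in a rim, and that a slow point is likely to lie in a large cell.

If $x$ is not slow, choose $y$ with $D(x,y)\le m$ for which the relation fails. With probability at least $\frac12$ we have $B(x)=B(y)$, and then $x$ lies in the rim of its cell by relation (4.5).

Now let $x$ be slow. We claim that, for $j\ge1$,

$$D(x,y)\le jm\quad\Longrightarrow\quad x\succeq_{\varepsilon^j}y.$$

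For $j=1$ this is the definition. Assume it for $j$, and let $D(x,y)\le(j+1)m$. Choose $y'$ with $D(x,y')\le jm$ and $D(y',y)\le m$, and write $x=\varepsilon^jy'+(1-\varepsilon^j)w$ with $w\in R$. The map $\xi\mapsto\varepsilon^j\xi+(1-\varepsilon^j)w$ takes moves to moves, so $z=\varepsilon^jy+(1-\varepsilon^j)w$ has $D(x,z)\le m$. Thus $x\succeq_\varepsilon z\succeq_{\varepsilon^j}y$, and the claim follows from relation (2.2).

Taking $y=o$ gives $L(x)\lesssim1+D(x,o)/m$. Since $D(x,o)\le N$, we obtain $L(x)\lesssim1+N/m$. Since $D(x,o)\le\{G\,L(x)\}^{1/2}$, we also obtain $L(x)\lesssim1+G/m^2$. Hence $L(x)\lesssim\psi(m)$. By lemma 1(d),

$$\log^+(M/m)\le\min(M/m,\ M^2/m^2)\lesssim\psi(m).$$

Lemma 1(b) now shows that $U=U(x,m)$ has $\pi(U)\ge2v$, where $v=\exp\{-q^c\psi(m)\}$ does not depend on $x$. By lemma 5 and the choice of $k$, the expectation of $\pi\{U\setminus B(x)\}$ is at most $\pi(U)/4$. Markov's inequality gives $\pi\{B(x)\}\ge v$ with probability at least $\frac12$.

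Let $S$ be the union of all rims and all cells of measure at least $v$. We have shown that $\mathbf P(x\in S)\ge\frac12$ for every $x\in R$. For each cell,

$$\int_{S\cap B}f^2\,d\pi\le2\int_B(f-f_B)^2\,d\pi+2\pi(S\cap B)f_B^2.$$

The last term is at most $\frac18\int_Bf^2\,d\pi$ if $\pi(B)<v$, and at most $2v^{-1}(\int_B|f|\,d\pi)^2$ otherwise. Sum over the cells, apply lemma 4 and take expectations. This gives

$$\tfrac12\|f\|_2^2\le q^ck^2\,\mathcal E(f)+\tfrac18\|f\|_2^2+2v^{-1}\|f\|_1^2,$$

as required. $\square$

To use lemma 6 we need a bound in $L^2(\pi)$ that holds for every starting point. For a start at $x$, write $g_n=K^{(n)}(x,\cdot)/\pi$.

*Lemma 7.* Suppose that $N<\infty$. There is $n_0\lesssim N$ such that $\log\|g_{n_0}\|_2\lesssim N$ for every $x\in R$.

*Proof.* Normalize $R$. On a chord of length $\ell$, concavity gives $\int h^\beta\ge\ell\sup h^\beta/(\beta+1)$. Every full conditional density is therefore at most $q^2/\ell$.

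Let $W_j$ be the distance from $Z_j$ to the nearer end of the chord on which it was drawn, divided by the length of that chord. Then

$$\mathbf E(W_j^{-1/2}\mid Z_0,\dots,Z_{j-1})\le3q^2,\tag{4.6}$$

and $Z_j\succeq_{W_j}z$ for every point $z$ of the chord.

Consider a block of $N+1$ iterations from any $Z_0$. By inserting trivial moves, we can choose a path $y_0=Z_0,y_1,\dots,y_{p(N+1)}$ in $R$ whose $j$th move changes at most co-ordinate $i(j)$, with $y_j=o$ for $j\ge pN$. Put $\lambda_0=1$ and $\lambda_j=W_1\cdots W_j$. Then

$$Z_j\succeq_{\lambda_j}y_j$$

by induction. Indeed, if $Z_{j-1}=\lambda_{j-1}y_{j-1}+(1-\lambda_{j-1})w$, the point $z=\lambda_{j-1}y_j+(1-\lambda_{j-1})w$ lies on the chord used at update $j$. Hence $Z_j\succeq_{W_j}z\succeq_{\lambda_{j-1}}y_j$.

Let $\Delta$ be the least depth among the $p+1$ states $Z_{pN},\dots,Z_{p(N+1)}$ of the last iteration. We have shown that $\Delta\ge\lambda_{p(N+1)}$. By inequality (4.6) and Markov's inequality,

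$$\mathbf P(\Delta\le\delta)\le H\delta^{1/2},\qquad H=(3q^2)^{p(N+1)}.\tag{4.7}$$

On the event $\{\Delta>\delta\}$, every chord used in the last iteration has length at least $2r\delta$, by inclusion (2.4). The law of the final state, restricted to this event, thus has Lebesgue density at most $(q^4/\delta)^p$ and is carried by $\{d>\delta\}$. On that set $h\ge\delta h(o)$. Also $h\le(p+1)h(o)$ on $R$ by relation (2.3), and $R$ has volume at most $M^p$. Since $\pi$ integrates to 1, it follows that $\pi\ge\delta^\beta/\{\kappa(p+1)^\beta M^p\}$ on $\{d>\delta\}$. The restricted law is therefore at most

$$(q^4M/\delta)^q\,\pi.\tag{4.8}$$

This bound survives further iterations, because $\pi$ is stationary.

Run $J=\lceil2q\rceil+2$ blocks, with corresponding depths $\Delta_1,\dots,\Delta_J$, and let $n_0=J(N+1)$. Split $g_{n_0}$ according to the events

$$e^{-l-1}<\max_j\Delta_j\le e^{-l},\qquad l=0,1,\dots.$$

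By the bound (4.8), the $l$th part is at most $J(q^4Me^{l+1})^q$. By inequality (4.7) and the Markov property, its integral is at most $H^Je^{-l(q+1)}$. Its squared $L^2(\pi)$-norm is therefore at most $J(eq^4M)^qH^Je^{-l}$. Sum the norms over $l$ and use $M\le N$. $\square$

*Theorem 1.* Let $R\subset\mathbf R^p$, $p\ge2$, be bounded, open and convex, and let $\pi$ satisfy condition (2.1). If $N=\infty$ then $\tau_1=\tau_\infty=\infty$. If $N<\infty$ then

$$G/\Lambda\ \le\ \tau_1\ \le\ \tau_\infty\ \le\ n_*:=\Lambda\,G\log(e+NM/G),$$

where $\Lambda=(p+\beta+\kappa)^c$ and $c$ is an absolute constant. In this case, for all $n\ge n_*$,

$$\sup_{x,y\in R}\left|\frac{K^{(n)}(x,y)}{\pi(y)}-1\right|\le\frac12\exp\left(-\frac{n-n_*}{\Lambda M^2}\right).$$

*Proof.* Lemma 3 gives the first assertion and the lower bound. Let $N<\infty$, fix a starting point, and put $a_n=\|g_n\|_2^2\ge1$ for $n\ge n_0$.

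We view the updates as orthogonal projections, as in Amit (1991). Put $f_0=g_n$ and $f_i=P_if_{i-1}$, so that $f_p=g_{n+1}$ and

$$a_n-a_{n+1}=\sum_{i=1}^p\|f_{i-1}-f_i\|_2^2.$$

Since $f_i$ lies in the range of $P_i$, we have $\|g_n-P_ig_n\|_2^2\le\|f_0-f_i\|_2^2\le p(a_n-a_{n+1})$. Therefore

$$\mathcal E(g_n)\le p^3(a_n-a_{n+1}).\tag{4.9}$$

Let $b_j=\log2+\Lambda_0\psi(2^j)$ for $0\le j\le j_*=\lceil\log_2M\rceil$. Whenever $\log a_n\ge b_j$, lemma 6 with $m=2^j$ and inequality (4.9) give

$$\log a_{n+1}\le\log a_n-(2\Lambda_0p^34^j)^{-1}.$$

By lemma 7, the non-increasing sequence $\log a_n$ falls below $b_0$ within $\lesssim N$ iterations. Once below $b_{j-1}$, it falls below $b_j$ within a further $\lesssim4^j\psi(2^{j-1})\lesssim4^j\psi(2^j)$ iterations.

Lemma 4 with $B=R$ and inequality (4.9) give $a_{n+1}-1\le e^{-\gamma}(a_n-1)$, where $1/\gamma=q^cM^2$. So once $\log a_n<b_{j_*}$, a further $\lesssim M^2\psi(2^{j_*})$ iterations make $a_n-1\le\frac12$. Altogether,

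$$\|g_n-1\|_2^2\le\tfrac12e^{-\gamma(n-n_1)}\qquad(n\ge n_1),\tag{4.10}$$

where the integer $n_1$ does not depend on the starting point and

$$n_1\lesssim N+\sum_{j=0}^{j_*}\{4^j+\min(2^jN,\ G)\}.$$

By lemma 1(d), $N+\sum_j4^j\lesssim G$. The minima with $2^jN\le G$ sum to at most $2G$, and there are at most $1+\log_2^+(2NM/G)$ others. Hence $n_1\lesssim G\log(e+NM/G)$.

Let $\tilde K$ be the kernel of the sampler with the order of updates reversed. Inequality (4.10) holds for it too, and equation (1.1) gives $\pi(x)K(x,y)=\pi(y)\tilde K(y,x)$ for all $x,y\in R$. For $n\ge2n_1$ it follows that

$$\frac{K^{(n)}(x,y)}{\pi(y)}-1=\int_R\left\{\frac{K^{(n_1)}(x,z)}{\pi(z)}-1\right\}\left\{\frac{\tilde K^{(n-n_1)}(y,z)}{\pi(z)}-1\right\}\pi(z)\,dz.$$

By the Cauchy–Schwarz inequality this is at most $\frac12\exp\{-\gamma(n-2n_1)/2\}$ in absolute value. Taking $c$ sufficiently large completes the proof. $\square$

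Since $N\le2G$, the logarithm in theorem 1 never exceeds $\log(e+2M)$. Statement (d) below is the support condition in corollary 2 of Roberts and Polson (1994).

*Corollary 1.* Under the assumptions of theorem 1, the following are equivalent:

(a) $N<\infty$;

(b) $K^{(n)}(x,\cdot)\to\pi$ geometrically in supremum norm, uniformly in $x\in R$;

(c) the same holds in $L^1$;

(d) for some $x$ and $n$, the support of $K^{(n)}(x,\cdot)$ contains $R$.

When they hold,

$$N/(2p)\le\tau_1\le\tau_\infty\lesssim NM\le N^2.$$

*Proof.* As $\pi$ is bounded, theorem 1 shows that (a) implies (b) and (d). As $R$ is bounded, (b) implies (c), and (c) implies (a) by lemma 3.

Suppose that (d) holds. The set of points reachable from $x$ by $pn$ moves in scan order is convex, because such paths can be averaged. It is dense in the open set $R$, so it equals $R$, and $N\le2pn$.

The bounds follow from lemmas 1(d) and 3, since $G\log(e+NM/G)\le G+NM$. $\square$

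The next corollary covers log-concave posteriors restricted by convex constraints. The constants depend polynomially, rather than exponentially, on the range of the log-density.

*Corollary 2.* Let $\pi\propto e^{-V}$ on a bounded open convex $R$, where $V$ is convex and $0\le V\le A$ with $A\ge1$. Then theorem 1 and corollary 1 hold with $p+A$ in place of $p+\beta+\kappa$.

*Proof.* Take $\beta=2A^2$. The function $1-V/\beta$ is positive and concave, and $e^{-V-1/2}\le(1-V/\beta)^\beta\le e^{-V}$. So condition (2.1) holds with $\kappa=2$. $\square$

*Remark 1.* If $R$ is a polytope, then $N<\infty$ exactly when each vertex can be joined to $o$ by finitely many moves in the closure of $R$. Necessity follows by compactness. For sufficiency, pad the paths to a common length in scan order. Each $x\in R$ is a convex combination of the vertices and $o$ with positive weight on $o$, and the same combination of paths stays in $R$.

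*Remark 2.* Neither assumption of theorem 1 can simply be omitted. For the uniform distribution on the non-convex region $\{(0,1)\times(0,\epsilon)\}\cup\{(0,\epsilon)\times(0,1)\}$ we have $N\le4$, but order $1/\epsilon$ iterations are needed to change arms. Applying arctan to each co-ordinate of a correlated bivariate normal variable gives a bounded continuous density on a square, for which $N=2$. Its sampler is a transformed Gaussian autoregression, which does not converge uniformly.

### 4.1. Example

Suppose that two parameters lie in a given range and agree to within a given ratio. For $m\ge1$ and $s\ge3$, let $\pi$ be uniform on

$$R=\{x:\ e^{-s}<x_1,x_2<1,\ \ e^{-1/m}<x_1/x_2<e^{1/m}\}.$$

Here $q=4$, so all implied constants are absolute.

In logarithmic co-ordinates $R$ is a diagonal strip, and a staircase along it gives $N\lesssim ms$. The chord at $x_2=e^{-1/m}$ has length $1-e^{-2/m}\ge1/(2m)$, so $M\le2m$ by symmetry. Corollary 1 gives $\tau_\infty\lesssim m^2s$.

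For the reverse bound, the centroid lies on the diagonal and has $o_1\ge\frac13$ by relation (2.3). The point $x=(2e^{-s},2e^{-s})$ has $d(x)\ge e^{-s}$. A move changes $\log x_1$ by less than $2/m$, so

$$D(x,o)\ge\tfrac12m(s-\log6)\ge ms/5.$$

Hence $G\ge(ms/5)^2/(1+s)$, and theorem 1 gives

$$N\asymp ms,\qquad\tau_1\asymp\tau_\infty\asymp m^2s.$$

Taking $s=3$ gives convergence times of order $N^2$, and taking $m=1$ gives times of order $N$. Both exponents in corollary 1 are therefore best possible.

## 5. CONCLUSION

For a bounded convex support and a density satisfying condition (2.1), the geometry of co-ordinate moves decides whether the Gibbs sampler converges uniformly. It also fixes the worst case convergence time, up to a logarithm of the aspect ratio and a polynomial in $p$, $\beta$ and $\kappa$. No smoothness of the boundary and no regularity of the kernel are needed.

Three matters remain open. We have not optimized the degree of the polynomial, and we have not decided whether the logarithm in theorem 1 is needed. Our results also do not cover non-convex supports or densities outside condition (2.1), which Roberts and Polson (1994) allow under their conditions on the kernel. Remark 2 shows that a rate in those settings must involve more than the number of moves.
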